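# Reserve Needed to Control a Redundant Power Grid: *A Second Threshold inside the SAT Phase at High Redundancy*

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random distribution grid of Zdeborová, Decelle and Chertkov, each of $M$ generators has $D$ consumers, and $R$ of these can be switched to another generator. Demands are uniform on an interval with mean $1$ and maximum $b$, and each generator has capacity $D+\eta$. We let the demands change one at a time and ask how large the reserve $\eta$ must be for the switches to keep up. We take $M\to\infty$, with $R$ a large constant and $R/D$ above $1-1/b$ by a fixed margin. The answer is then $R^{-2}$, up to a factor $O(\log^6R)$. If $\eta\ge CR^{-2}\log^6R$, a polynomial-time online controller avoids every overload for an exponentially long time, with $O(\log M)$ switchings after each change of demand. If $\eta\le cR^{-2}$, every controller that avoids overloads must at some step operate a positive fraction of all switches, even if it knows the future. Valid configurations still exist at $\eta=R^{-3}$, so this transition lies strictly inside the satisfiable phase. Below it, the WalkGrid heuristic fails for any linear number of iterations.

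## I. Introduction

Ancillary lines let the generators of a distribution grid share load, and so let them run closer to capacity. Zdeborová, Decelle and Chertkov [1] introduced a simple model of this effect, extended to renewable generation in [2]. With the cavity method they located the boundary between a satisfiable (SAT) phase, where some setting of the switches avoids all overloads, and an unsatisfiable one. At small redundancy they also found that a local search, WalkGrid, succeeds almost up to this boundary.

These results concern one snapshot of the demands. A working grid must pass from each snapshot to the next. If a change in one household's demand forces switching all over the network, the existence of a valid configuration is of little use. We therefore ask: *how much spare capacity does the grid need in order to follow its demands with few switchings at a time?*

We answer this, up to logarithmic factors, when the number $R$ of ancillary lines per generator is large and a sufficient fraction of consumers can be switched. The reserve needed per generator is $R^{-2+o(1)}$ times the mean demand of one consumer. Across this range, the largest number of switchings needed in one step jumps from logarithmic to linear in the size of the grid. The grid is SAT on both sides.

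The exponent has the same origin in the lower and the upper bound. Most generators can tune their loads very accurately by passing the error to their neighbors, but a fraction of about $1/R$ is left holding these errors. To cancel them, load must travel along paths. A generator on such a path exchanges one consumer for another, and the closest available demand is off by about $1/R$. The product of the two factors is the wasted capacity.

Section II defines the model, states the results and discusses related work. Section III proves the lower bound and applies it to WalkGrid. Section IV builds the controller. Section V shows that the SAT phase extends below the control threshold. Section VI lists what remains open.

## II. Grid model

Let $V=\{1,\dots,M\}$ be the generators, and let $\pi_1,\dots,\pi_R$ be independent uniform permutations of $V$. Each generator $v$ is the home of $D$ consumers. Of these, $D-R$ have no other line. The others are labeled $(v,i)$, $1\le i\le R$, and consumer $(v,i)$ has an ancillary line to $\pi_i(v)$. We view it as an *edge* of *index* $i$ from $v$ to $\pi_i(v)$. Loops and multiple edges are allowed. This realizes the $(R,D)$ ensemble of [1].

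Demands are independent and uniform on $[a,b]=[1-\Delta/2,\,1+\Delta/2]$, with $0<\Delta\le2$. This is the flat-box law of [1] with no idle consumers, in units of the mean demand.

A *configuration* $\sigma$ is a set of edges, called *switched*. A switched consumer is served through its ancillary line, and every other consumer is served at home. Let $L_v(\sigma,x)$ be the load of $v$ under the demands $x$. The configuration is *valid at reserve* $\eta>0$ if

$$L_v(\sigma,x)\le D+\eta\qquad\text{for all }v.$$

We fix $\rho\in(0,1]$ and assume throughout that

$$\rho D\le R\le D,\qquad (1-\rho)\,b<1. \tag{1}$$

Any $\rho>1/2$ works for every $\Delta$. Some such condition is needed. A large grid contains a generator whose unswitchable consumers all draw nearly $b$, so satisfiability requires $D+\eta\ge(D-R)b$; compare the local bound in [1].

Constants $c,C,C_0,\dots$, and those implicit in $O(\cdot)$, depend only on $\Delta$ and $\rho$. Those in $O_R(\cdot)$ may also depend on $R$. We take $R$ larger than a constant $R_0(\Delta,\rho)$, fix $R$ and $D$, and let $M\to\infty$. "With high probability" (whp) and $o(\cdot)$ refer to this limit.

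The demands evolve as $x^0,x^1,\dots$. The vector $x^0$ has the law above, and at each step one uniformly chosen consumer redraws its demand. The number of *switchings* at step $t$ is the number of edges on which the configurations $\sigma^{t-1}$ and $\sigma^t$ differ. We also use the total imbalance

$$\Phi(\sigma,x)=\sum_v|L_v(\sigma,x)-D|.$$

There are constants $c_*,C_*>0$ for which the following hold under (1), for all $R\ge R_0$.

**Theorem 1 (barrier).** *Let $T=\lfloor M/R\rfloor$. Whp, every sequence $\sigma^0,\dots,\sigma^T$ with at most $M/(R\log R)$ switchings per step has $\Phi(\sigma^t,x^t)>3c_*M/R^2$ for some $t$. In particular, if $\eta\le c_*R^{-2}$, then whp no such sequence is valid at all times.*

**Theorem 2 (control).** *Let $\eta\ge C_*R^{-2}\log^6R$. There are $\kappa=\kappa(R,\Delta,\rho)>0$ and a randomized online controller that whp keeps the configuration valid at all times $t\le e^{\kappa M}$. Each step takes $O_R(\log M)$ switchings and a number of arithmetic operations polynomial in $M$.*

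**Theorem 3 (satisfiability).** *Whp there is a valid configuration for $x^0$ at reserve $R^{-3}$.*

Define the *control reserve* $\eta_{\rm ctrl}$ as the infimum of the reserves at which, whp, the grid can be kept valid for $M$ steps with $o(M)$ switchings per step. Define $\eta_{\rm SAT}$ as the infimum of those at which a valid configuration exists whp. The theorems give

$$\eta_{\rm SAT}\le R^{-3}<c_*R^{-2}\le\eta_{\rm ctrl}\le C_*R^{-2}\log^6R. \tag{2}$$

Theorem 3 serves only to separate the two thresholds, and we have not optimized it.

**Corollary (WalkGrid).** *Let $\eta\le c_*R^{-2}$. For every constant $T_{\max}$ and every value of its noise parameter, WalkGrid whp finds no valid configuration within $MT_{\max}$ iterations.*

In computer science the static problem is called graph balancing [3]. Rounding a fractional assignment loses at most the largest demand [4], which is of order $1$ in our units. For equal demands on random graphs the static thresholds are known [5].

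The closest dynamic results also concern equal demands. Dietzfelbinger and Weidling [6] keep all loads within one unit of the average. Bender, Kuszmaul, Shi and Silver [7] keep them within $O(1)$, with an expected number of moves that is doubly logarithmic in the average load. Lower bounds on the number of moves are known for adversarial inputs [8]. Our results concern random unequal demands and reserves far below a single demand. We know of no earlier bound on switching, in either direction, in this regime.

The proof of Theorem 1 is an overlap gap argument, a method due to Gamarnik and Sudan [9] and extended to correlated instances in [10]. It was applied in [11] to number partitioning, which is the case of two generators. Our measure of distance between configurations is adapted to the grid, and the resulting exponent is matched by an algorithm. That algorithm shares an outline with [7]: use fresh batches of consumers to make the total overload small, then repair what remains. The exchange of nearly equal demands goes back to Karmarkar and Karp [12]. Other tools are credited where they appear.

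## III. Barrier to gradual switching

### A. A forbidden range of distances

Let $Q_t$ be the set of consumers that have redrawn by time $t\le T$. We compare a configuration $\sigma$, used at time $0$, with a configuration $\sigma'$, used at time $t$.

Let $F$ be the set of edges outside $Q_t$ on which $\sigma$ and $\sigma'$ differ. A *root* is a generator that, under $\sigma$, serves a consumer of $Q_t$. Let $S(t,\sigma,\sigma')$ be the union of those components of the undirected graph $(V,F)$ that contain a root or have at least $\log R$ vertices. Put

$$Y=L(\sigma',x^t)-L(\sigma,x^0).$$

**Lemma 1.** *If $c_*$ is small enough, then whp no triple $(t,\sigma,\sigma')$ satisfies both*

$$\frac{M}{3R}\le|S(t,\sigma,\sigma')|\le\frac{4M}{R}\qquad\text{and}\qquad\|Y\|_1\le\frac{6c_*M}{R^2}.$$

*Proof.* Condition on which consumer redraws at each step. The *pattern* of a triple consists of:

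- the time $t$ and the set $S$;
- the positions of the consumers of $Q_t$ under $\sigma$ and $\sigma'$;
- for every other edge inside $S$, whether it is unchanged, switched on or switched off.

No edge of $F$ leaves $S$. The pattern therefore determines the components and roots in $S$. It also determines each $Y_v$, $v\in S$, as a linear form in the demands.

We first count patterns with $|S|=k$ in the stated range. Let $e(S)$ be the number of edges inside $S$. Any $j$ given edges with homes in $S$ all end in $S$ with probability at most $(k/M)^j$. Hence

$$\mathbb E\,3^{e(S)}\le(1+2k/M)^{Rk}\le e^{8k}.$$

Since $T\le3k$, the expected number of patterns is at most

$$(T+1)\,4^T\binom Mk e^{8k}\le M\,(192e^9R)^k. \tag{3}$$

Now fix the grid and a pattern. In each component of $S$ choose a spanning tree and a top vertex, taking a root as the top whenever there is one. To each other vertex attach the demand of the edge to its parent. To each top that is a root attach the time-$0$ demand of one consumer of $Q_t$ that it serves under $\sigma$. Rootless components have at least $\log R$ vertices, so the number of vertices with an attached variable is $m\ge k-k/\log R\ge k/2$.

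These $m$ variables are distinct. For each such vertex $v$, the form $Y_v$ contains the variable of $v$ with coefficient $\pm1$. The only other attached variables in it belong to children of $v$. Given all remaining demands, the map from the attached variables to these $m$ coordinates of $Y$ is thus triangular with determinant $\pm1$. The coordinates have joint density at most $\Delta^{-m}$.

An $\ell_1$ ball of radius $r$ in $\mathbb R^m$ has volume $(2r)^m/m!\le(2er/m)^m$. Put $\lambda=72e\,c_*/\Delta$ and assume $\lambda<1$. As $m\ge M/(6R)$, the probability that $\sum_{v\in S}|Y_v|\le6c_*M/R^2$ is at most

$$(\lambda/R)^m\le\lambda^{k/2}(e/R)^k.$$

The product of this with (3) is at most $M2^{-k}$ when $c_*$ is small. Summing over $k\ge M/(3R)$ proves the lemma. ∎

*Proof of Theorem 1.* Take a sequence as in the theorem and put $S_t=S(t,\sigma^0,\sigma^t)$. Then $S_0$ is empty.

At each step, the chosen consumer shares a generator with an earlier chosen consumer with conditional probability at most $2T(D+R)/(DM)\le4/R$. So whp $Q_T$ contains at least $T/2$ consumers of which no two have a line to the same generator. These give distinct roots whatever $\sigma^0$ is. Thus $|S_T|\ge M/(3R)$.

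Adding an edge to $F$ enlarges $S$ by at most $2\log R$ vertices, and adding a root enlarges it by at most $\log R$. Deleting an edge cannot enlarge it. Hence

$$|S_t|-|S_{t-1}|\le2M/R+\log R,$$

and some $|S_t|$ falls in the range of Lemma 1. For this $t$,

$$\Phi(\sigma^0,x^0)+\Phi(\sigma^t,x^t)\ge\|Y\|_1>6c_*M/R^2,$$

which proves the first claim.

Whp the total demand is $DM+o(M)$ at all times up to $T$. Then

$$\Phi=2\sum_v(L_v-D)^++o(M), \tag{4}$$

so valid configurations have $\Phi\le2\eta M+o(M)$. This gives the second claim. ∎

### B. WalkGrid

Let an algorithm output $\sigma(x)$, using the grid and random numbers independent of $x$. Call it *stable* if, whp over the grid and these numbers, changing one coordinate of any $x$ changes at most $M^{1/3}$ switches.

For a stable algorithm, the bounded differences inequality shows that whp all the values $\Phi(\sigma(x^t),x^t)$, $t\le T$, lie within $M^{0.9}$ of their common conditional mean. By Theorem 1, one of them exceeds $3c_*M/R^2$. If $\eta\le c_*R^{-2}$, then (4) gives, whp at time $0$,

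$$\sum_v(L_v-D-\eta)^+\ge\frac{c_*M}{3R^2}.$$

No load exceeds $4D$. So at least $\beta M$ generators are overloaded, where $\beta=c_*/(12DR^2)$.

*Proof of the Corollary.* WalkGrid starts from a random configuration. In each iteration it picks a random overloaded generator and one of the consumers it serves. It decides whether to move that consumer from a coin and the state of the consumer's generators. To realize this process, give each generator a rate-one Poisson clock, and perform an iteration whenever the clock of an overloaded generator rings.

The state at any fixed time $t$ is a stable function of $x$. Indeed, the effect of a changed demand spreads only along a time-ordered chain of rings in which consecutive generators are at distance at most $2$. The expected number of chains of $n$ rings is at most $M(5R^2t)^n/n!$. This tends to zero for $n=\lceil2\log M/\log\log M\rceil$, so whp each demand affects only $M^{o(1)}$ switches.

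Apply the bound above at the multiples of $\beta/10$ up to time $4T_{\max}/\beta$. Whp at most $\beta M/5$ clocks ring between consecutive multiples, and each ring changes at most two loads. So at least $\beta M/2$ generators are overloaded throughout. Iterations then occur at rate at least $\beta M/2$, and whp more than $MT_{\max}$ of them take place in this period. ∎

## IV. Control algorithm

The controller has two layers. A local rule brings almost every generator under its capacity, and a repair procedure handles the rest.

Put $\gamma=R^{-20}$. A *batch* is a set of indices, or the set of edges with those indices. A rule is *local* if, once the grid and its auxiliary random numbers are fixed, each output depends only on inputs within distance $O_R(1)$.

An event at a generator is *rare* if it depends on a bounded neighborhood and has probability $O(\gamma)$. Whp a rare event occurs at only $O(\gamma M)$ generators. This follows from bounded differences, since changing one demand or transposing two values of a permutation affects $O_R(1)$ neighborhoods.

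Let $Z$ contain each generator independently with probability $R^{-7/2}$. These generators will keep room for one more consumer. Call $v$ *heavy* if

$$L_v>D+\eta-b\,\mathbf 1_Z(v).$$

### A. Moving load along paths

**Lemma 2.** *Fix $U\subset V$ with $n=|U|\ge M/R$, and a batch $I$. Keep each edge of $I$ independently with probability $p$. Suppose that $K=|I|pn/M\ge C_0\log R$, for a large enough constant $C_0$. Then whp the following holds for all $S,S'\subset U$ with $\gamma n\le|S|\le n/2$ and $|S'|\le\frac32|S|$: at least $K|S|/8$ kept edges go from $S$ to $U\setminus S'$, and at least $K|S|/8$ go in the opposite direction.*

*Proof.* Each count has mean at least $K|S|/4$. The Chernoff bound, which also holds for sampling without replacement [13], gives failure probability at most $e^{-K|S|/32}$. There are at most $(e/\gamma)^{5|S|/2}$ pairs with a given $|S|$. Take a union bound. ∎

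The next lemma moves load in multiples of a chosen unit $u$. Its main feature is the first inequality in (5): apart from the small error $\zeta$, a generator that only relays load does not gain any. Put $\ell=2\lceil\log_{3/2}(1/\gamma)\rceil=O(\log R)$.

**Lemma 3.** *Fix $U\subset V$ with $|U|\ge M/R$, a batch $I$, and $K\ge C_0\log R$. Put $\delta=K\Delta M/(|I||U|)$, and suppose $\ell\delta\le u\le\Delta/8$. There is a local rule whose input is $x$ and an integer vector $m$ supported on $U$ with $\|m\|_\infty\le K/20$. It switches only edges of $I$ inside $U$ with demands in $(a+2u,a+4u]$. It changes the loads by $-um+\xi+\zeta$, where $\xi$ is supported on $U$, is computed locally, and satisfies*

$$\xi_v\le\ell\delta|m_v|,\qquad|\xi_v|\le8K\ell\delta. \tag{5}$$

*Moreover, whp, simultaneously for all such $m$,*

$$\Big|\sum_v\xi_v\Big|=O(R\gamma M),\qquad\|\zeta\|_1=O\Big(\Big|\sum_vm_v\Big|+R\gamma M\Big). \tag{6}$$

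*Proof.* For $w\in\{a+3u,\ a+2u\}$ form a network with layers $0,\dots,\ell$, each a copy of $U$. An edge of $I$ inside $U$ with demand in $(w+(t-1)\delta,\,w+t\delta]$ gives an arc of capacity one from layer $t-1$ to layer $t$. The $2\ell$ demand windows are disjoint, and Lemma 2 applies to each with $p=\delta/\Delta$.

In the network with $w=a+3u$, place supplies $m^+$ in layer $0$ and intakes $m^-$ in layer $\ell$. In the other network, exchange $m^+$ and $m^-$. The next two steps are written for the first network and apply equally to the second.

*Almost everything can be routed.* This is an expansion argument of the kind used for superconcentrators [14]. Put $n=|U|$. A cut with source side $S_t$ in layer $t$ has capacity

$$m^+(U\setminus S_0)+\sum_{t=1}^{\ell}e_t(S_{t-1},U\setminus S_t)+m^-(S_\ell),$$

where $e_t$ counts arcs into layer $t$. Suppose this is less than $\min(m^+(U),m^-(U))-\gamma nK$. Then both $S_0$ and $U\setminus S_\ell$ have at least $\gamma n$ elements.

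If $|S_0|\le|S_{t-1}|\le n/2$ and $|S_t|\le\frac32|S_{t-1}|$, then the $t$-th term is at least $K|S_0|/8\ge m^+(S_0)$. The capacity would be at least $m^+(U)$, which is excluded. So the sets grow by a factor $3/2$ per layer until $|S_t|>n/2$, and this happens for some $t\le\ell/2$.

The same argument, run backwards on the complements, gives $|S_{t'}|<n/2$ for some $t'\ge\ell/2$. Hence $|S_{r-1}|>n/2\ge|S_r|$ for some $r$. The $r$-th term is then at least $K\lfloor n/2\rfloor/8\ge m^+(U)$, a contradiction. The maximum flow is therefore at least $\min(m^+(U),m^-(U))-\gamma nK$.

*A nearly maximum flow is local.* We use short augmenting paths, as in [15]. List all paths of length at most $R/\gamma$ that could occur in a residual network for some demands. Color them in advance with $O_R(1)$ colors, so that paths through a common generator have different colors. Go through them by increasing length and then by color, and push one unit along each path that is augmenting.

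Augmenting along a shortest path creates no new augmenting path of equal or smaller length. So at the end every augmenting path is longer than $R/\gamma$. The difference from an integer maximum flow splits into cycles and arc-disjoint augmenting paths. There are at most $RM$ arcs, so our flow is within $\gamma M$ of the maximum.

*Effect on the loads.* Switch all edges that carry flow, and split the flows into paths. On one path:

- the first generator loses between $w$ and $w+\delta$;
- each intermediate generator gains one demand and loses a larger one, for a net change in $(-2\delta,0)$;
- the last generator gains between $w$ and $w+\ell\delta$.

The path thus transfers exactly $w$ from its first generator to its last, up to deviations that sum to zero. Let $\xi^0$ be the sum of the deviations over all paths of both networks. At most $|m_v|$ paths end at $v$. If $d_v$ is the number of arcs leaving copies of $v$, then

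$$-2\delta d_v\le\xi^0_v\le\ell\delta|m_v|.$$

The variable $d_v$ is binomial with mean $2K\ell$, so $d_v>4K\ell$ is rare. Set $\xi_v=0$ at such generators and $\xi_v=\xi_v^0$ elsewhere. This gives (5). Since $|\xi^0_v|=O(R)$, it also gives $\|\xi-\xi^0\|_1=O(R\gamma M)$ and the first part of (6).

If all supplies and intakes were used, the exact transfers would total $-(a+3u)m+(a+2u)m=-um$. In each network the unused supplies and intakes total at most $|\sum_vm_v|+2\gamma(K+1)M$. This gives the bound on $\zeta$. ∎

### B. Local balancing

We use Lueker's theorem on random subset sums [16], in the form of [17, Theorem 1]. There is an absolute constant $C$ such that the following holds for $0<\gamma<1/3$ and $n\ge C\log(1/\gamma)$. With probability at least $1-\gamma$, the subset sums of $n$ independent uniform variables on $[-1,1]$ come within $\gamma$ of every point of $[-1,1]$.

**Lemma 4.** *Let $\eta\ge C_*R^{-2}\log^6R$. There is a local rule $x\mapsto\sigma(x)$, switching only edges of index at most $R/2$, that whp leaves at most $M/R^{14}$ generators heavy.*

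*Proof.* Let $U_j=\{1,\dots,\lfloor M/2^j\rfloor\}$. The rule has three stages.

```
BALANCE
1  Bring the loads to within Δ/4 of their targets.
2  For j = 1, ..., J:
       tune the generators of U(j-1) \ U(j), using edges to U(j);
       bring the generators of U(j) back to within Δ/4.
3  Cancel the errors left on U(J) along paths through the whole grid.
```

We call $H=U_J$ the set of *hubs*. The number $J$ and a margin $s$ are deterministic and are specified below. The target loads are

$$\tau_v=D+\theta-s\,\mathbf 1_H(v)-b\,\mathbf 1_Z(v),\qquad\theta=\frac{s|H|+b|Z|}{M}.$$

They sum to $DM$, so whp $\sum_v(L_v-\tau_v)=o(M)$. In Stages 1 and 2 we keep a decomposition $L-\tau=y+r$. The vector $y$ is still to be corrected, and $r$ collects errors that we give up on.

A *rounding step with unit $u$* draws fresh independent uniform numbers $\omega_v\in[0,1)$ and applies Lemma 3 to $m_v=\lfloor y_v/u+\omega_v\rfloor$. Then $|y_v-um_v|\le u$, and $m_v=0$ wherever $y_v=0$. The rounding is unbiased, so whp $\sum_v(y_v-um_v)=o(M)$. In Stages 1 and 2 the step uses a fresh batch and $u=\Delta/8$. It replaces $y$ by $y-um+\xi$ and adds $\zeta$ to $r$.

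*Stage 1.* Start with nothing switched. Put $y_v=L_v-\tau_v$ if this is at most $R^{0.55}$ in absolute value, and $y_v=0$ otherwise. Since $D\le R/\rho$ and $\tau_v=D+O(1)$, the second case requires a rare event. Thus $\|r\|_1=O(R\gamma M)$.

Perform two rounding steps on $U=V$, each with $\lceil R^{0.9}\rceil$ indices. The first has $K=R^{0.6}$, and by (5) it leaves $\|y\|_\infty=O(R^{0.3}\log R)$. The second has $K=R^{0.4}$ and leaves

$$\|y\|_\infty\le\Delta/8+O(R^{-0.1}\log R)\le\Delta/4.$$

*Stage 2.* At the start of round $j$, the vector $y$ is supported on $U_{j-1}$ and $\|y\|_\infty\le\Delta/4$. Let $k=\lceil C_1\log R\rceil$ with $C_1$ large, and take a fresh batch of $4k2^j$ indices.

In this batch, a generator $v\in U_{j-1}\setminus U_j$ has on average $4k+o(1)$ edges to $U_j$, and as many from $U_j$. Except in a rare event it has at least $k$ of each kind. Pair the first $k$ of one kind with the first $k$ of the other. Switching a pair changes $L_v$ by the difference of two independent demands.

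The law of this difference is an equal mixture of the uniform law on $[-\Delta/2,\Delta/2]$ and another law. By Lueker's theorem, except in a rare event, the subset sums of the $k$ differences come within $\gamma$ of every point of that interval. This covers all targets at once, so it does not matter that $y_v$ depends on these demands.

Each such $v$ switches pairs whose total is within $\gamma$ of $-y_v$, and the exceptional generators do nothing. Different generators use disjoint edges. Set $y=0$ on $U_{j-1}\setminus U_j$, and move the remainder into $r$.

On $U_j$, add the resulting changes of load to $y$. A generator of $U_j$ has on average $8k+o(1)$ edges of the batch joining it to $U_{j-1}\setminus U_j$. In the rare event that it has more than $16k$, move its entry of $y$ into $r$. Now $\|y\|_\infty\le33k$. The tuning has changed $r$ by $O(R\gamma M)$ in $\ell_1$ norm. Total load is conserved, so it has also changed $\sum_vy_v$ by $O(R\gamma M)$.

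End the round with a rounding step on $U_j$, using $K=C_2\log R$ and $\lceil100K^2\ell\rceil2^j$ indices. For large $C_2$ we have $\|m\|_\infty\le K/20$. Also $8K\ell\delta\le\Delta/8$, so the step restores $\|y\|_\infty\le\Delta/4$.

Round $j$ uses $\Theta(2^j\log^3R)$ indices. Let $J$ be the largest number of rounds for which Stages 1 and 2 together use at most $R/4$ indices. Then

$$M/R\le|H|=O(M\log^3R/R). \tag{7}$$

*Stage 3.* Take $U=V$, $K=C_0\log R$, and one fresh batch of $\lfloor R/4\rfloor$ indices. Then $\delta=\Theta(\log R/R)$. Perform rounding steps with units $u=\Delta/8,\Delta/16,\dots$ for as long as $u\ge\ell\delta$. All these units exceed $1/R$, and there are at most $\log_2R$ steps. The intervals $(a+2u,a+4u]$ are disjoint, so the steps use disjoint sets of edges.

In this stage we replace $y$ by $y-um$, add $\zeta$ to $r$, and record $\xi$ separately. The vector $y$ stays supported on $H$. Before each step $\|y\|_\infty\le2u$, so $|m_v|\le2\cdot\mathbf 1_H(v)$. At the end $\|y\|_\infty\le2\ell\delta$. By the first inequality in (5),

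$$L_v-\tau_v\le s\,\mathbf 1_H(v)+r_v,\qquad s:=2\ell\delta(1+\log_2R)=O(\log^3R/R). \tag{8}$$

*The error $r$.* Initially $|\sum_vy_v|=O(R\gamma M)$. By (6) and unbiased rounding, the same bound holds after each rounding step, with a constant independent of earlier steps. At most one tuning comes between consecutive rounding steps.

Hence every rounding step has $|\sum_vm_v|=O(R\gamma M/u)=O(R^2\gamma M)$, and it adds $O(R^2\gamma M)$ to $\|r\|_1$. There are $O(\log R)$ steps, so whp $\|r\|_1\le R^3\gamma M$.

By (7) and (8), whp $\theta=O(R^{-2}\log^6R)$. Choose $C_*$ so that $\eta\ge\theta+R^{-3}$. By (8), a heavy generator then has $r_v>R^{-3}$, and there are at most $R^6\gamma M=M/R^{14}$ of these. The rule is a composition of $O(\log R)$ local operations, so it is local. ∎

### C. Repair

By (1), we can fix $\varepsilon\in(0,1/2]$ with $(1-\rho+\varepsilon)b<1$. Choose disjoint batches $I_1,\dots,I_4$, each of $\lfloor\varepsilon R/4\rfloor$ indices greater than $R/2$. Their edges are the *emergency* edges. An edge has *type* $t$ if it lies in $I_t$ and its demand lies in the $t$-th quarter of $[1,b]$.

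The *4-exit* of a generator is its first outgoing edge of type $4$ that ends in $Z$, if there is one. For $t=3,2$, its *$t$-exit* is its first outgoing edge of type $t$ that ends at a generator with a $(t+1)$-exit. A *route* is an edge of type $1$ followed by a 2-exit, a 3-exit and a 4-exit.

Switching a route lowers the load at its start by at least $1$. It causes no increase at its intermediate stops, and it raises the load at its end by at most $b$. Two routes that share an edge agree from that edge on. Routes with different ends are therefore edge-disjoint.

Call $v$ *isolated* if its routes have fewer than $65$ different ends. This is rare. Indeed, the out-neighborhood of $v$ to depth four is a tree with probability $1-o(1)$. On a tree, the probabilities of having a 4-exit, a 3-exit and a 2-exit are of order $R^{-5/2}$, $R^{-3/2}$ and $R^{-1/2}$. The number of routes from $v$ is then binomial with mean of order $\sqrt R$, and their ends are distinct.

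Let $B(\sigma,x)$ be the set of generators that are heavy or isolated.

**Lemma 5.** *Whp the grid has the following property, for all $x$, $Z$ and $\eta>0$. If $\sigma$ switches no emergency edge and $|B(\sigma,x)|\le M/R^7$, then a valid configuration can be computed from $\sigma$ in polynomial time. If $(\sigma,x)$ is repeatedly changed in $O_R(1)$ coordinates and these conditions continue to hold, a valid configuration can be maintained with $O_R(\log M)$ switchings and polynomial time per change.*

*Proof.* The expected number of sets of $k\le M/(2e^9R^5)$ generators that span at least $5k/4$ edges is at most

$$\Big(\frac{eM}k\Big)^k\Big(\frac{eRk}M\Big)^{5k/4}=\Big(\frac{e^9R^5k}{M}\Big)^{k/4}.$$

The sum over $k$ tends to zero. So whp

$$\text{every set of }1\le k\le M/(2e^9R^5)\text{ generators spans fewer than }5k/4\text{ edges.} \tag{9}$$

All sets to which we apply (9) have size $O(R|B|)=O(M/R^6)$.

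We use two bipartite graphs in which every set $X$ of left vertices has at least $2|X|$ neighbors. In such a graph, given any matching, an alternating search from an unmatched left vertex at least doubles the number of left vertices reached in each round, until it finds a free right vertex. There is thus always an augmenting path of length $O(\log M)$, and the whole left side can be matched.

*First matching.* The left vertices are the non-emergency edges with an end in $B$. The right vertices are three slots at each generator, and an edge is adjacent to the slots at its ends. By (9), any $j$ of these edges touch at least $4j/5$ generators, and so at least $2j$ slots. Match them, and let each of these consumers be served at its slot.

A generator in $B$ now has load at most

$$(D-R+\varepsilon R+3)\,b\le D-b,$$

so it is not heavy. A generator outside $B$ has gained at most $3b\le6$, and has gained nothing unless it is adjacent to $B$.

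*Second matching.* The left vertices are six copies of each generator that is outside $B$ and adjacent to $B$. The right vertices are the generators of $Z$, and adjacency is given by routes.

Let $X$ be a nonempty set of such generators. None is isolated, so we can choose $65$ routes with distinct ends from each. Let $n_t$ be the number of generators reached at step $t$ of these routes, and put $n=n_1+n_2+n_3\le195|X|$. The routes contain $65|X|+n$ distinct edges. By (9),

$$65|X|+n<\tfrac54\,(|X|+n+n_4),$$

and so $n_4>12|X|$. This is the required expansion.

Match the left side, and switch one route for each matched pair. The routes have distinct ends, so they are edge-disjoint. Each generator outside $B$ and adjacent to $B$ sheds at least $6$ as the start of its routes. Each generator of $Z$ gains at most $b$ as the end of a route. The configuration is now valid.

A change of $O_R(1)$ coordinates of $(\sigma,x)$ alters $B$, the routes and the two bipartite graphs in $O_R(1)$ places. Remove the affected pairs from the matchings, and restore the matchings along $O_R(1)$ shortest augmenting paths. Each changed pair costs $O(1)$ switchings. ∎

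*Proof of Theorem 2.* Draw $Z$ and the numbers $\omega_v$ once. At time $t$, compute $\sigma(x^t)$ by Lemma 4 and update its repair by Lemma 5. By locality, $\sigma(x^t)$ and $\sigma(x^{t-1})$ differ on $O_R(1)$ edges.

Whp $|B(\sigma(x),x)|\le M/(2R^7)$. So whp the grid and the auxiliary random numbers are such that this has conditional probability at least $1/2$. Given these data, $|B(\sigma(x),x)|$ changes by $O_R(1)$ when one demand changes. By bounded differences, it exceeds $M/R^7$ with probability at most $e^{-2\kappa M}$, for some $\kappa>0$. Every $x^t$ has the law of $x^0$, and a union bound over $t\le e^{\kappa M}$ completes the proof. ∎

## V. Valid configurations below the control threshold

To prove Theorem 3, we first invent demands on a sparse set of edges whose switching would balance the grid. We then show that there are so many ways to do this that one of them agrees with the real demands.

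The tool is a form of the spread lemma [18]. We include its short proof, which is the minimal fragment argument of Park and Pham [19].

**Lemma 6.** *Fix an integer $j$ and $q\le1/(16j)$. Let $\mu$ be a measure of total mass in $[1/2,1]$ on subsets of size at most $n$ of a finite set $X$. Suppose $\mu(F\supset A)\le q^{|A|}$ for every $A\subset X$. With probability tending to $1$ as $n\to\infty$, a random subset of $X$ of density $16jq$ contains all but at most $2^{-j}n$ elements of some set in the support of $\mu$.*

*Proof.* Let $W$ have density $16q$. For $F$ in the support, let $F^*$ be a smallest set of the form $F'\setminus W$, where $F'\subset F\cup W$ is in the support. Then $F^*\subset F$.

Consider pairs $(W,A)$ with $|A|=t$ and $A=F^*$ for some $F$. The union $Y=W\cup A$ contains a set of the support, and by minimality every such set contains $A$. So each $Y$ arises from at most $\binom nt$ pairs. The probability of the outcome $W$ is at most $(16q)^{-t}$ times that of the outcome $Y$. Also $\mu(F^*=A)\le q^t$. Therefore

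$$\mathbb E\,\mu(|F^*|>n/2)\le\sum_{t>n/2}\binom nt16^{-t}\le2^{-n}.$$

Discard these sets $F$, and push the rest of $\mu$ forward by $F\mapsto F^*$. The new measure obeys the same bound $q^{|A|}$ and lives on sets of size at most $n/2$. Perform $j$ such rounds with independent sets $W$. The expected mass discarded tends to zero. Any surviving set is what remains of an original set after the $j$ random sets are removed. ∎

*Proof of Theorem 3.* Put $\tau_v=D+b|Z|/M-b\,\mathbf 1_Z(v)$ and $y=L(\varnothing,x)-\tau$. For a vector $w$ on edges, let $(\partial w)_v$ be its sum over the edges entering $v$ minus its sum over those leaving $v$.

*Separating the demands from $y$.* For $i\le\lfloor R/4\rfloor$, pair the edge $(v,i)$ with $(v,i+\lfloor R/4\rfloor)$. Reveal the grid, $Z$, the sum of the demands in each pair, and all unpaired demands. These data determine $y$.

Call the first edge of a pair *usable* if the sum is within $\Delta/4$ of $2$. This happens independently with probability $7/16$. Given the revealed data, the demands of usable edges are independent. Each is uniform on an interval of length at most $\Delta$ that contains $[1-\Delta/4,1+\Delta/4]$. Cut this last interval into $1/\gamma$ equal bins. Each bin then has conditional probability at least $p=\gamma/2$.

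Let $X$ be the set of pairs (usable edge, bin). A *plan* is a subset of $X$ with at most one bin per edge. Its *error* is $\|y+\partial w\|_1$, where $w$ is the midpoint of the bin on each edge of the plan and zero elsewhere. We construct a random plan of small error.

*An expander.* Keep each usable edge with probability $R^{-1/4}$, and call the resulting graph $G_0$. Lemma 2 applies to it with $U=V$ and $K=\Theta(R^{3/4})$.

Repeatedly delete a set $S$ that has at most half of the remaining vertices and fewer than $K|S|/32$ edges to the other remaining vertices. The union $P$ of the deleted sets has at most $K|P|/32$ boundary edges. If $|P|$ ever reached $\gamma M$, then at the first such time $|P|\le2M/3$. Lemma 2, applied to $P$ or its complement, would give at least $K|P|/16$ boundary edges.

So the process stops with $|P|<\gamma M$. In the remaining graph $G_1$, every set $S$ of at most half the vertices has at least $K|S|/32$ boundary edges.

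*A balancing flow.* Consider $g=-y-\partial\mathbf 1_{G_1}$ on the vertices of $G_1$. Its entries are $O(R)$, and whp its sum is $O(R\gamma M)$. By Hoeffding's inequality, $|g_v|\le R^{0.6}$ except at rare generators and at neighbors of $P$.

Set the larger entries to zero and subtract the mean. This gives $g'$ with sum zero, $\|g'\|_\infty\le2R^{0.6}$ and $\|g-g'\|_1=O(R^2\gamma M)$. Since $2R^{0.6}\le(\Delta/8)K/32$, the max-flow min-cut theorem gives $f$ on the edges of $G_1$ with $\partial f=g'$ and $\|f\|_\infty\le\Delta/8$.

*A random circulation.* Let $\Pi$ be the orthogonal projection onto the kernel of $\partial$ on $G_1$. With independent standard Gaussian vectors $N,N'$, put

$$w=\mathbf 1_{G_1}+f+\frac{\Pi N+\gamma N'}{\log R}.$$

Drop the edges on which $w$ lies in no bin, and assign each other edge its bin. An edge is dropped with probability at most $e^{-c\log^2R}$. The term $\Pi N$ does not affect $\partial w$. The term $\gamma N'$, the dropping and the binning add $O(R\gamma M)$ to the expected error.

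By Markov's inequality, whp over the revealed data, the construction succeeds and gives error $O(R^2\gamma M)$ with conditional probability at least $1/2$. Let $\mu$ be the conditional law of the plan, restricted to this event.

*The measure $\mu$ is spread.* Cheeger's inequality states that a graph with edge expansion $h$ and maximum degree $d$ has Laplacian spectral gap at least $h^2/(2d)$ [20]. For $G_1$ the gap is thus at least $c\sqrt R$. Hence the diagonal entries of $\mathrm{Id}-\Pi=\partial^{\mathsf T}(\partial\partial^{\mathsf T})^{+}\partial$ are $O(R^{-1/2})$.

Let $A$ be a plan whose edges lie in $G_1$, and let $\Pi_A$ be the corresponding principal submatrix. Its eigenvalues lie in $[0,1]$. On this interval, concavity gives $\log(\lambda+\gamma^2)\ge(1-\lambda)\log\gamma^2$. Therefore

$$\log\det(\Pi_A+\gamma^2\mathrm{Id})\ge\operatorname{tr}(\mathrm{Id}-\Pi_A)\,\log\gamma^2\ge-|A|.$$

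Given $G_0$, the density of $w$ on these edges is then at most $(\log R)^{|A|}$. Bins have length at most $\gamma$, and any $|A|$ given usable edges all lie in $G_0$ with probability $R^{-|A|/4}$. So for every $A\subset X$,

$$\mu(F\supset A)\le q^{|A|},\qquad q=\gamma R^{-1/4}\log R.$$

Apply Lemma 6 with $n=RM$ and $j=\lceil\log_2(1/\gamma)\rceil$. For large $R$ we have $16jq\le p$. Removing $\gamma RM$ edges from a plan changes its error by $O(R\gamma M)$. Thus whp a random subset of $X$ of density $p$ contains a plan of error at most $CR^2\gamma M$. Call such plans good.

*The real demands.* We use McDiarmid's comparison [21]. One edge at a time, replace the random set of bins at that edge by the bin containing its real demand, if there is one. Given the state of the other edges, either a good plan is already present, or one is present exactly when the edge receives one of some $t$ specified bins. This has probability at most $tp$ before the replacement and at least $tp$ after it. So whp the real demands realize a good plan.

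Switch the edges of this plan. Then $\|L-\tau\|_1\le R^3\gamma M$, and no emergency edge is switched. Whp $b|Z|/M\le R^{-3}/2$. At reserve $R^{-3}$, at most $2R^6\gamma M$ generators are therefore heavy, and whp $O(\gamma M)$ are isolated. Lemma 5 gives a valid configuration. ∎

## VI. Summary and Path Forward

For large $R$, and under condition (1), the SAT phase of the redundant grid contains two regimes. With reserve at least $C_*R^{-2}\log^6R$, the grid can follow its demands with logarithmically many switchings per step. With reserve between $R^{-3}$ and $c_*R^{-2}$, a typical snapshot can still be served, but following the demands requires extensive reconfigurations, and linear-time WalkGrid fails. Several questions remain.

**A.** The bounds in (2) differ by a factor $O(\log^6R)$. We do not know whether $\eta_{\rm ctrl}$ is of order exactly $R^{-2}$.

**B.** Our proofs need large $R$. They say nothing about the cases $D=3,4$ simulated in [1], where a small gap was seen between WalkGrid and the cavity threshold.

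**C.** Theorem 1 concerns the largest number of switchings in one step. It does not determine the best average number when occasional extensive reconfigurations are allowed.

**D.** Below $c_*R^{-2}$ we exclude stable algorithms for the static problem. We have not shown that belief-propagation decimation is stable. Whether any polynomial-time algorithm finds valid configurations in this range is open.
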